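# Why SGD Can Beat Adam: Reaction and Recovery Determine the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under bounded variance, Adam is known to depend more mildly on the confidence level than constant-step SGD, and the gain has been attributed to normalization. We determine how much confidence any adaptive step size can buy. Two numbers matter: the *reaction* $\Theta$, the factor by which the current gradient can change its own step, and the *recovery* $\Lambda$, the factor by which the step can later grow. Given $K$ times the minimal number of iterations, the minimax probability of missing every $\varepsilon$-stationary point is

$$\frac1{K\Theta\Lambda}+\frac1{(K\Theta)^2}+\frac1{(K\Lambda)^2},$$

up to universal constants and a stretched-exponential remainder. The law is symmetric, so normalization alone is worth exactly as much as warm-up alone. Plain SGD with a warm-up schedule attains squared gradient norm $\mathcal O(\delta^{-1/4}T^{-1/2})$ at its best iterate, and no tuning of AdaGrad, AMSGrad or long-memory Adam does better. A rule that *raises* the step after large gradients attains the same bound for the average over all iterates, where Adam's known rate is $\delta^{-1/2}T^{-1/2}$.

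## 1 Introduction

Adam and SGD have the same worst-case dependence on the horizon $T$ for smooth nonconvex problems with bounded variance. Jin, Liang and Zou (2026a) separated them through the failure probability $\delta$. With $\beta_2=1-1/T$, Adam has average squared gradient norm $\widetilde{\mathcal O}(\delta^{-1/2}T^{-1/2})$. SGD with a constant step chosen before $\delta$ suffers $\widetilde\Omega(\delta^{-1}T^{-1/2})$. They argue that a method can escape this obstruction only by shrinking its update when a large gradient arrives.

A comparison of two algorithms cannot show which feature is necessary, or how much that feature can achieve. We therefore ask:

> *Among all adaptive step-size rules, which properties determine the failure probability, and what is the exact dependence on them?*

**Table 1.** *Factor multiplying $T^{-1/2}$ in the squared gradient norm at confidence $1-\delta$. Adam has $\beta_2=1-1/T$ and base step proportional to $T^{-1/2}$. Rows marked † allow tuning to $\delta$.*

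| Source | Methods | Criterion | Factor |
|---|---|---|---|
| Jin et al. (2026a) | constant-step SGD | average | $\widetilde\Omega(\delta^{-1})$ |
| Jin et al. (2026a,b) | Adam | average | $\widetilde{\mathcal O}(\delta^{-1/2})$, sharp exponent |
| Proposition 2 | Adam | best iterate | $\Omega(\delta^{-1/3})$ |
| Theorem 2 | SGD with one fixed warm-up | best iterate | $\mathcal O(\delta^{-1/4}\sqrt{\log T})$ |
| Theorem 1† | best nonincreasing rule | best iterate | $\asymp\delta^{-1/4}$ |
| Theorems 1, 3† | best predictable rule | both | $\asymp\delta^{-1/4}$ |

### 1.1 Main Contributions

(1) **An Exact Tail Law.** Theorem 1 gives the minimax failure probability as a function of reaction and recovery. The lower bound covers arbitrary coordinatewise step sizes computed from the observed gradients. Scalar step sizes attain it in every dimension.

(2) **Normalization Is Neither Necessary nor Sufficient.** Either feature alone improves the failure probability from $K^{-1}$ to $K^{-2}$. Any further polynomial gain requires both. Fixed momentum changes neither conclusion.

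(3) **Provable Advantage of SGD.** With one deterministic schedule that depends only on $L$ and $T$, SGD has a sharper best-iterate tail than Adam. A step size that never decreases also improves on Adam under the averaged criterion.

### 1.2 Related Work

**Confidence Lower Bounds.** Polynomial dependence on $1/\delta$ is known for SGD (Sadiev et al., 2023) and for Adam and AdaGrad (Chezhegov et al., 2024). Jin et al. (2026b) show that Adam's exponent $1/2$ is sharp for the averaged criterion when $\beta_1=0$. Kim (2026) studies the slowdown caused by second-moment memory. Fatkhullin et al. (2025) obtain a factor $1/\delta$ in the complexity of SGD with deterministic nonincreasing schedules. These schedules lie in the corner $\Theta=\Lambda=1$ of our law.

**Classes of Step Sizes.** Ou et al. (2026) prove almost-sure last-iterate lower bounds for predictable steps. Vaswani et al. (2026) separate nonincreasing effective steps from Adam under non-uniform smoothness. We know of no earlier result that relates these two restrictions.

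**Upper Bounds.** Clipping gives logarithmic confidence dependence (Cutkosky and Mehta, 2021; Sadiev et al., 2023; Nguyen et al., 2023). In our terms, it has unbounded reaction and recovery. Warm-up has been explained through nonstandard smoothness (e.g., Riabinin et al., 2026). The benefit found here needs only the classical assumptions.

**Borrowed Tools.** We use rare three-point noise as in Jin et al. (2026a), a variant of the chain function of Carmon et al. (2020), and the gradient-hiding oracle of Arjevani et al. (2023). Our running-maximum normalization resembles AdaMax (Kingma and Ba, 2015). Steps that grow with the movement of the iterates appear in Ivgi et al. (2023), for a different purpose.

## 2 Preliminaries

We minimize $f:\mathbb R^d\to\mathbb R$ from $x_1=0$ using stochastic gradients $g_t=g(x_t;z_t)$. The $z_t$ are independent, but need not be identically distributed. Write $\mathscr F_t=\sigma(z_1,\dots,z_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_{t-1}]$.

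### 2.1 Adaptive Step-Size Rules

A *rule* specifies, for each dimension, Borel maps $\gamma_t=\gamma_t(g_1,\dots,g_t)\in[0,\infty)^d$. It iterates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad x_{t+1}=x_t-\gamma_t\odot m_t,\qquad m_0=0.$$

The maps may depend on $T$, the target accuracy and all problem constants. Unless stated otherwise, $\beta_1=0$.

**Definition.** Let $\Theta,\Lambda\in[1,\infty]$, where $\infty$ imposes no constraint. All inequalities below are coordinatewise.

- A rule has *reaction* at most $\Theta$ if $\gamma_t(g_1,\dots,g_{t-1},g)\le\Theta\,\gamma_t(g_1,\dots,g_{t-1},g')$ for all arguments.
- It has *recovery* at most $\Lambda$ if $\gamma_t\le\Lambda\gamma_s$ for all $s\le t$, along every gradient sequence.

Predictable rules, including deterministic schedules, have $\Theta=1$. AdaGrad and AMSGrad with nonincreasing base steps have $\Lambda=1$. Adam uses

$$\gamma_t=\frac{\gamma}{\sqrt{v_t}+\epsilon_0},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)\,g_t\odot g_t,$$

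so it has $\Lambda\le\beta_2^{-T/2}$. *Long-memory Adam* means $\beta_2=1-1/T$, which gives $\Lambda\le2$.

### 2.2 Technical Assumptions

The class $\mathcal P$ consists of all instances, in all dimensions, that satisfy the following.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

For an accuracy $\varepsilon>0$, put

$$N=\frac{L\Delta}{\varepsilon^2},\qquad S=\frac{\sigma^2}{\varepsilon^2},\qquad K=\frac{T}{NS}.$$

Order $NS$ iterations are necessary and sufficient at constant confidence (Ghadimi and Lan, 2013; Arjevani et al., 2023), so $K$ measures the surplus budget. A run *fails* if $\|\nabla f(x_t)\|>\varepsilon$ for every $t\le T$. Define

$$\mathfrak p(\Theta,\Lambda)=\inf_{\text{rules}}\ \sup_{\mathcal P}\ \mathbb P(\text{the run fails}),$$

where the infimum is over rules with reaction at most $\Theta$ and recovery at most $\Lambda$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines.

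## 3 Main Results

### 3.1 How Reaction and Recovery Shape the Tail

We begin with a heuristic, in units $L=\varepsilon=1$. A method with step $\eta$ needs about $N/\eta$ iterations. During that time, a noise shock of size $a$ can occur with probability $NS/(\eta a^2)$.

If the shock is applied with step $\eta'$, it raises $f$ by $(\eta'a)^2$. Later steps of size $\eta''$ can lower $f$ by about $\eta''T$. The shock is therefore fatal when $a^2\approx\eta''T/\eta'^2$, which has probability

$$\frac1K\cdot\frac{\eta'}{\eta}\cdot\frac{\eta'}{\eta''}.$$

Reaction limits the first ratio, and recovery limits the second. Both $\eta$ and $\eta''$ must lie in $[N/T,1/S]$, so the two ratios differ by a factor of at most $K$. This suggests the three terms below.

### 3.2 The Tail Law

**Theorem 1.** *There is a universal $C_0$ such that the following holds whenever $N,S,K\ge C_0$. For $\Theta,\Lambda\in[1,\infty]$, put*

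$$\Psi=\frac1{K\Theta\Lambda}+\frac1{(K\Theta)^2}+\frac1{(K\Lambda)^2},\qquad \Xi=\sqrt K\,\min\{\sqrt N,S\}.$$

*Then*

$$c\,\Psi\ \le\ \mathfrak p(\Theta,\Lambda)\ \le\ C\,\Psi+Ce^{-c\Xi}.$$

*In particular, for a universal $c'>0$, we have $\mathfrak p(\Theta,\Lambda)\asymp\Psi$ whenever $\min\{\Theta,\Lambda\}\le e^{c'\Xi}$.*

For fixed $L,\Delta,\sigma$, the remainder is at most $e^{-\Omega(T^{1/4})}$. Since $\varepsilon^2=\sqrt K\sqrt{L\Delta\sigma^2/T}$, the best squared gradient norm at confidence $1-\delta$ is $\sqrt{L\Delta\sigma^2/T}$ times the following factor.

| | $\Lambda=1$ | $\Lambda=\infty$ |
|---|---|---|
| $\Theta=1$ | $\delta^{-1/2}$ | $\delta^{-1/4}$ |
| $\Theta=\infty$ | $\delta^{-1/4}$ | $\mathcal O(\log(1/\delta))$ |

To reach confidence $1-\delta$ with only a constant-factor increase in iterations, a rule needs both $\Theta\gtrsim\delta^{-1/2}$ and $\Lambda\gtrsim\delta^{-1/2}$.

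Jin et al. (2026a) leave open whether momentum improves the confidence dependence. For fixed momentum, the lower bound loses at most a logarithm of $\Lambda$.

**Proposition 1.** *Let $N,S,K\ge C_0$ and $\beta_1\in(0,1)$. Every rule with momentum $\beta_1$, reaction at most $\Theta$ and recovery at most $\Lambda$ fails on some instance in $\mathcal P$ with probability at least*

$$c_{\beta_1}\left[\frac1{(K\Theta)^2}+\frac1{\log(2\Lambda)}\left(\frac1{K\Theta\Lambda}+\frac1{(K\Lambda)^2}\right)\right].$$

Thus long-memory Adam fails with probability $\Omega(K^{-2})$, however its base step, stabilizer and $v_0$ are tuned.

### 3.3 Advantage of SGD over Adam

Plain SGD, $x_{t+1}=x_t-\eta_tg_t$, reaches this barrier with a deterministic schedule.

**Theorem 2.** *Let $T\ge10$, and consider any instance in $\mathcal P$.*

*(a) Suppose $N,S\ge1$. Take $\eta_t=16\Delta/(\varepsilon^2T)$ for $t\le\lceil T/2\rceil$, and $\eta_t=\varepsilon^2/(4L\sigma^2)$ afterwards. Then SGD fails with probability at most $C/K^2$.*

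*(b) Take $\eta_t=T^{t/T-1}/L$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\min_{t\le T}\|\nabla f(x_t)\|^2\le \frac{C}{\delta^{1/4}}\sqrt{\frac{L\Delta\sigma^2\log T}{T}},$$

*provided the right side is at most $\min\{\sigma^2,L\Delta\}$.*

The schedule in (b) does not depend on $\delta$. Neither does the Adam calibration of Jin et al. (2026a), whose exponent is strictly worse.

**Proposition 2.** *Fix $\eta,v_0>0$. Run long-memory Adam with $\gamma=\eta/\sqrt T$, any $\beta_1\in[0,1)$ and any $\epsilon_0\ge0$. For $T^{-3/2}\le\delta\le1/8$, there is a one-dimensional convex instance in $\mathcal P$ on which, with probability at least $\delta$,*

$$\min_{t\le T}|f'(x_t)|^2\ge c\,\delta^{-1/3}T^{-1/2}.$$

*Here $c>0$ depends only on $\eta,v_0,L,\Delta,\sigma$.*

The advantage extends to the averaged criterion. The next rule applies every gradient in full and then increases its step.

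**Theorem 3.** *On any instance in $\mathcal P$, run SGD with*

$$\eta_1=\eta,\qquad \eta_{t+1}=\eta_t\sqrt{1+\frac{\|g_t\|^2}{\sigma^2T}}.$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\frac1T\sum_{t=1}^T\|\nabla f(x_t)\|^2\le C\left(\frac{\Delta}{\eta T}+\frac{L\sigma^2\eta}{\sqrt\delta}\right),$$

*provided the right side is at most $\min\{\sigma^2,L\Delta\}$.*

The choice $\eta=\sqrt{\Delta/(L\sigma^2T)}$ gives $C\sqrt{L\Delta\sigma^2/(\delta T)}$ for all admissible $\delta$ at once. This is Adam's rate, without logarithms or dependence on dimension. Multiplying this $\eta$ by $\delta^{1/4}$ improves the factor to $\delta^{-1/4}$, which Theorem 1 shows is optimal among predictable rules.

## 4 Proof Sketch of Theorem 1

**Step 1 (Warm-Up).** A run that survives a phase of small steps must have been pushed uphill by noise. Its expected remaining gap, counted only on that event, is $\mathcal O(N/K)$. A phase of large steps can remove a gap of order $KN$. The ratio is $K^{-2}$.

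**Step 2 (Combining the Two Features).** We spend a factor $B=\min\{\Theta,\Lambda\}$ of each resource to clip all but a $1/B$ fraction of every gradient. This divides the variance of the unbounded part by $B^2$. The remaining resource goes to warm-up or to monotone normalization.

**Step 3 (Hiding the Landscape).** For the lower bound, we build objectives that agree on the nonnegative orthant. No coordinatewise rule can leave that orthant without a shock, so it must respond to the shock before it knows the objective.

**Step 4 (Punishing Every Response).** A very small step leaves the rule too slow to finish. A step that moves it a distance $\rho$ lands it, on one of the objectives, in a groove of length $\rho^2$. The walls of the groove confine any coordinatewise rule with the permitted recovery. A still larger move lands it in a region that is too hard for any rule.

## 5 Conclusion

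Reaction and recovery determine the best failure probability of a step-size rule, and they enter symmetrically. Long-memory Adam has essentially only reaction, so warm-up matches every tuning of it.

Our lower bounds concern rules that are deterministic functions of the gradients, and the instances in Theorem 1 have dimension of order $KN$. We do not claim that the remainder $e^{-c\Xi}$ is sharp. Randomized rules and fixed dimension remain open.

## Appendix A. Useful Lemmas

In Appendices A–C, we replace $f$ by $(L/\varepsilon^2)f(\varepsilon x/L)$. Then $L=\varepsilon=1$, the gap is at most $N\ge1$, and the variance is at most $S\ge1$. Step sizes are multiplied by $L$. Write

$$f_t=f(x_t)-\inf f,\qquad \nabla_t=\nabla f(x_t),\qquad G_t=\|\nabla_t\|,\qquad \xi_t=g_t-\nabla_t .$$

Smoothness gives $G_t^2\le2f_t$. Let $\tau=\min\{t:G_t\le1\}$, so that $\{t<\tau\}\in\mathscr F_{t-1}$. Except in the proof of Theorem 3, all processes are frozen at time $\tau\wedge(T+1)$, and their increments are summed only before that time.

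We use the following standard facts.

- For $a>0$, $(y-a)_+\le y^2/(4a)$.
- If $\theta>0$ and $\theta|U-\mathbb EU|\le1$, then $\mathbb Ee^{\theta U}\le\exp(\theta\,\mathbb EU+\theta^2\operatorname{Var}U)$.
- A nonnegative supermartingale satisfies $\mathbb P(\sup_tY_t\ge y)\le\mathbb EY_1/y$.
- Martingale differences $d_t$ satisfy $\mathbb E(\sum d_t)^4\le C\,\mathbb E(\sum\mathbb E_td_t^2)^2+C\sum\mathbb Ed_t^4$ (Burkholder, 1973).

Let $\Pi_\mu g=\min\{1,\mu/\|g\|\}\,g$. This is the projection onto a ball, so it is $1$-Lipschitz.

**Lemma 1.** *If $t<\tau$ and $\mu\in[4S,\infty]$ is $\mathscr F_{t-1}$-measurable, then*

$$\mathbb E_t\langle\nabla_t,\Pi_\mu g_t\rangle\ge\tfrac12G_t(G_t\wedge\mu),\qquad \mathbb E_t\|\Pi_\mu g_t\|^2\le2S(G_t\wedge\mu)^2 .$$

*Moreover, the conditional variance of $\Pi_\mu g_t$ is at most $S$.*

*Proof.* The second moment is at most $\min\{G_t^2+S,\mu^2\}$, and $G_t,S\ge1$. The variance is at most $\mathbb E_t\|\Pi_\mu g_t-\Pi_\mu\nabla_t\|^2\le S$.

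For the first claim, it suffices to show $\|\mathbb E_t\Pi_\mu g_t-\Pi_\mu\nabla_t\|\le(G_t\wedge\mu)/2$. If $G_t>\mu/2$, the left side is at most $\sqrt S\le\mu/4$. If $G_t\le\mu/2$, it is at most $\mathbb E_t(\|\xi_t\|-\mu/2)_+\le S/(2\mu)\le1/2$. ∎

## Appendix B. Proofs for SGD

**Lemma 2.** *Let $n\le m\le T$. Suppose a deterministic schedule has $\eta_t\le1/(4S)$ for $t\le m$, and $\sum_{t\le n}\eta_t\ge8N$. Then*

$$\mathbb P(\tau>m)\le\frac{12S\sum_{t\le n}\eta_t^2}{\sum_{t\le m}\eta_t}.$$

*Proof.* Let $Y_t=f_t+\frac12\sum_{s<t}\eta_s$. For $t<\tau$ with $t\le m$, smoothness and $G_t>1$ give

$$Y_{t+1}-Y_t\le-\tfrac14\eta_tG_t^2-\eta_t\langle\nabla_t,\xi_t\rangle+\eta_t^2\|\xi_t\|^2 .$$

So $Y$ is a nonnegative supermartingale up to time $m+1$. Let $\rho$ be the first time that $Y_t\ge4N$. Let $M$ and $Q$ be the sums of the second and third terms over $t<\rho\wedge(n+1)$.

Put $W=S\sum_{t\le n}\eta_t^2$. Before $\rho$ we have $G_t^2\le8N$, so $\mathbb EM^2\le8NW$. Also $\mathbb EQ\le W$. On $\{\rho\le n+1\}$,

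$$Y_\rho\le2(Y_\rho-2N)\le2(M-N)_++2Q\le\frac{M^2}{2N}+2Q .$$

If $\tau>m$, then $\rho\le n+1$ and $Y_{m+1}\ge\frac12\sum_{t\le m}\eta_t$. Optional stopping now gives

$$\mathbb P(\tau>m)\cdot\tfrac12\sum_{t\le m}\eta_t\le\mathbb E[Y_{m+1};\rho\le n+1]\le\mathbb E[Y_\rho;\rho\le n+1]\le6W.\qquad∎$$

### B.1 Proof of Theorem 2

(a) The claim is trivial for $K<64$. Otherwise, apply Lemma 2 with $n=\lceil T/2\rceil$ and $m=T$. The sum of squares is at most $256N^2/T$, and the denominator is at least $T/(12S)$.

(b) Let $\varepsilon^2$ be the claimed bound. It suffices to show that the failure probability is at most $C(\log T/K)^2$, and we may assume $K\ge72\log T$.

With $h=T/\log T$, we have $\eta_t=e^{t/h}/T$. Hence

$$\sum_{t\le j}\eta_t\ge h(\eta_j-1/T),\qquad \sum_{t\le j}\eta_t^2\le h\eta_j^2 .$$

Let $n$ be the first index with $\eta_n\ge9N/h$, and $m$ the last with $\eta_m\le1/(4S)$. Consecutive steps differ by a factor below $2$. Therefore $\eta_n\le18N/h\le1/(4S)$, so $n\le m$, and $\eta_m\ge1/(8S)$.

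It follows that $\sum_{t\le n}\eta_t\ge8N$ and $\sum_{t\le m}\eta_t\ge h/(9S)$. Lemma 2 gives the bound $C(NS/h)^2=C(\log T/K)^2$. ∎

### B.2 Proof of Theorem 3

Let $\varepsilon^2$ be the claimed bound, with a large constant $C_*\ge16$. After rescaling,

$$N/\eta\le T/C_*,\qquad S\eta\le\sqrt\delta/C_*,\qquad\text{and hence}\qquad S\le T/C_*^2 .$$

Put $\lambda^2=ST$ and

$$\hat g_t=\frac{\eta_t}{\eta_{t+1}}g_t=\frac{g_t}{\sqrt{1+\|g_t\|^2/\lambda^2}}.$$

This is a $1$-Lipschitz function of $g_t$. It satisfies $\|\hat g_t\|\le\lambda$ and $\|\hat g_t-g_t\|\le\|g_t\|^2/\lambda$.

Let $Z_t=f_t/\eta_t+\frac12\sum_{s<t}G_s^2$. Divide the smoothness inequality by $\eta_{t+1}$, and use $\eta_t^2\|g_t\|^2=\lambda^2(\eta_{t+1}^2-\eta_t^2)$. This gives

$$Z_{t+1}-Z_t\le\tfrac12G_t^2-\langle\nabla_t,\hat g_t\rangle+\lambda^2(\eta_{t+1}-\eta_t).$$

Let $\rho$ be the first time that $Z_t\ge T/2$ or $\eta_t\ge1/(16S)$, capped at $T+1$. For $t<\rho$ we have $G_t^2\le\eta_tT\le\lambda^2/16$. Therefore

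$$\mathbb E_t\langle\nabla_t,\hat g_t\rangle\ge G_t^2-\frac{G_t(G_t^2+S)}{\lambda}\ge\tfrac12G_t^2-\frac ST .$$

With $d_t=-\langle\nabla_t,\hat g_t-\mathbb E_t\hat g_t\rangle$ and $M=\sum_{t<\rho}d_t$, we obtain

$$Z_\rho\le N/\eta+S+ST\eta_\rho+M .$$

If $\sum_{t\le T}G_t^2>T$, then $Z_{T+1}>T/2$. So either $\eta_\rho\ge1/(16S)$ or $M\ge T/4$.

The process $\eta_t^2\exp(-\sum_{s<t}(G_s^2+S)/\lambda^2)$ is a supermartingale, and $\sum_{t<\rho}G_t^2\le2Z_{\rho-1}+G_{\rho-1}^2\le2T$. Hence $\mathbb E\eta_\rho^2\le e^3\eta^2$.

For $t<\rho$, we have $\mathbb E_td_t^2\le\eta_tST$ and $d_t^2\le4\eta_tST^2$. Since $\eta_t\le\eta_\rho$, Burkholder's inequality gives $\mathbb EM^4\le CS^2T^4\eta^2$.

By Markov's inequality, the two events have total probability at most $C(S\eta)^2$. This is at most $\delta$ when $C_*$ is large. ∎

## Appendix C. Proof of the Upper Bound in Theorem 1

We may assume that $B=\min\{\Theta,\Lambda\}$ is finite, since the other case follows by monotonicity. Let $c_1\le1/16$ be a small universal constant, and take $C_0\ge256/c_1$. Put

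$$\kappa=\min\Big\{\frac{\max\{\Theta,\Lambda\}}B,\frac{c_1K}{256}\Big\},\quad \eta_-=\frac{256N}T,\quad \eta_+=\kappa\eta_-,\quad \lambda=4(S+\sqrt N).$$

Then $\kappa\ge1$, $\eta_+\le c_1/S$ and $1/(\kappa KB^2)\le C\Psi$. We construct a rule with failure probability at most $C/(\kappa KB^2)+Ce^{-c\Xi}$.

**Step 1 (The Rules).** Let $x_{t+1}=x_t-p_t-q_t$, where

$$p_t=(1-1/B)\,\eta_t\,\Pi_\lambda g_t,\qquad q_t=(\eta_t/B)\,\Pi_{\mu_t}g_t .$$

*Case W ($\Lambda\ge\Theta$).* Take $\mu_t=\infty$. Let $\eta_t=\eta_-$ for $t\le n:=\lceil T/2\rceil$, and $\eta_t=\eta_+$ afterwards. The effective scalar step lies in $[\eta_t/B,\eta_t]$. So the reaction is at most $B$ and the recovery is at most $\kappa B$.

*Case R ($\Theta>\Lambda$).* Put $n=T$, and take

$$\eta_1=\eta_+,\qquad \eta_{t+1}=\min\{\eta_t,B\sqrt N/\|g_t\|\},\qquad \mu_t=B\sqrt N/\eta_t .$$

Then $q_t=\eta_{t+1}g_t/B$, $\|q_t\|\le\sqrt N$ and $\mu_t\ge\lambda$.

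The actual rule in Case R floors $\eta_{t+1}$ at $\eta_-$ and uses $q_t=\eta_{t+1}g_t/B$. Its effective step lies in $[\eta_{t+1}/B,\eta_t]$, so its recovery is at most $B$ and its reaction is at most $\kappa B$. We analyze the unfloored process and count a crossing of the floor as a failure.

**Step 2 (A Supermartingale).** Define

$$D_t^p=(1-1/B)\eta_tG_t(G_t\wedge\lambda),\qquad D_t^q=(\eta_t/B)G_t(G_t\wedge\mu_t),\qquad D_t=D_t^p+D_t^q,$$

$$U_t=-\langle\nabla_t,p_t\rangle+\|p_t\|^2+\tfrac18D_t^p,\qquad V_t=-\langle\nabla_t,q_t\rangle+\|q_t\|^2+\tfrac18D_t^q .$$

Let $Y_t=N+f_t+\frac18\sum_{s<t}D_s$. Then $Y_1\le2N$, and smoothness gives $Y_{t+1}-Y_t\le U_t+V_t$.

Lemma 1 gives $\mathbb E_t\|p_t\|^2\le2S\eta_tD_t^p$ and $\mathbb E_t\|q_t\|^2\le2S\eta_tD_t^q$. Since $2S\eta_t\le1/8$,

$$\mathbb E_tU_t\le-\tfrac14D_t^p,\qquad \mathbb E_tV_t\le-\tfrac14D_t^q. \tag{1}$$

Thus $Y$ is a supermartingale. Also $D_t\ge\eta_tG_t(G_t\wedge\lambda)$ and $G_t^2\le2Y_t$, so

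$$D_t\ge\eta_t,\qquad \eta_tG_t^2\le D_t\sqrt{Y_t/N}. \tag{2}$$

Let $H=\eta_1T/16\ge16N$, and let $\rho$ be the first time that $Y_t\ge H$.

**Step 3 (The Clipped Part).** Let $A=\sum_{t<\rho\wedge(n+1)}U_t$. In this range, $\|p_t\|\le\eta_1\lambda\le\sqrt N$ and $G_t\le\sqrt{2H}$. Hence $|U_t|\le C\eta_1\lambda\sqrt H$. By Lemma 1,

$$\operatorname{Var}_tU_t\le2(1-1/B)^2\eta_t^2G_t^2S+2\,\mathbb E_t\|p_t\|^4\le C\eta_1\lambda\sqrt H\,D_t^p .$$

Take $\theta=c/(\eta_1\lambda\sqrt H)$ with $c$ small. Then (1) gives $\mathbb E_te^{\theta U_t}\le1$, so $\mathbb Ee^{\theta A}\le1$. Since $\theta H\ge c\sqrt{TS}/\lambda\ge c\,\Xi$,

$$\mathbb P(A\ge H/8)\le e^{-c\Xi},\qquad \mathbb E(A-H/8)_+\le CHe^{-c\Xi}. \tag{3}$$

**Step 4 (Case W).** Here $H=16N$, and

$$V_t\le-(\eta_t/B)\langle\nabla_t,\xi_t\rangle+2(\eta_t/B)^2\|\xi_t\|^2 .$$

Let $M$ and $Q$ be the sums of these two terms over $t<\rho\wedge(n+1)$. With $W=ST\eta_-^2/B^2\le CN/(KB^2)$, we have $\mathbb EM^2\le2HW$ and $\mathbb EQ\le2W$. On $\{\rho\le n+1\}$,

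$$Y_\rho\le2(Y_\rho-H/2)\le2(A-H/8)_++2M^2/H+2Q .$$

If $\tau>T$, then (2) gives $\rho\le n+1$ and $Y_{T+1}\ge\kappa N$. Optional stopping and (3) yield

$$\kappa N\,\mathbb P(\tau>T)\le\mathbb E[Y_\rho;\rho\le n+1]\le\frac{CN}{KB^2}+CNe^{-c\Xi}.$$

This settles Case W.

**Step 5 (Moments in Case R).** Both $p_t$ and $q_t$ have norm at most $\sqrt N$, so $|U_t+V_t|\le CY_t$. Lemma 1 and $G_t^2\le2Y_t$ give

$$\mathbb E_t(U_t+V_t)^2\le CS\eta_tY_tD_t,\qquad \mathbb E_tV_t^2\le CSY_t\eta_t^2G_t^2/B^2. \tag{4}$$

Expanding the eighth power and using (1),

$$\mathbb E_tY_{t+1}^8\le Y_t^8-2Y_t^7D_t+Cc_1Y_t^7D_t\le Y_t^8$$

when $c_1$ is small enough. Let $Y_t^*=\max_{s\le t}Y_s$ and $Y_*=Y_{T+1}^*$. The maximal inequality, applied also conditionally, gives

$$\mathbb EY_*^7\le CN^7,\qquad \mathbb E[Y_*^2\mid\mathscr F_t]\le C(Y_{t+1}^*)^2\le C(Y_t^*)^2. \tag{5}$$

By (2), $\sum_t\eta_tG_t^2\le X:=8Y_*^{3/2}/\sqrt N$. Let $J=\max_t1/\eta_t$. Then

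$$\sum_tG_t^2\le XJ,\qquad J^2\le\eta_+^{-2}+\frac1N\sum_t\|g_t\|^2 .$$

The updates are bounded, so $\|J\|_{L^2}$ is finite. Since $\mathbb E_t\|g_t\|^2\le2SG_t^2$ and $\|X\|_{L^2}\le CN$,

$$\|J\|_{L^2}^2\le\eta_+^{-2}+CS\|J\|_{L^2}.$$

As $S\le1/\eta_+$, this gives $\|J\|_{L^2}\le C/\eta_+$. Now apply (5), the $\mathscr F_{t-1}$-measurability of $Y_t^*$, and Cauchy–Schwarz:

$$\mathbb E\sum_t\|g_t\|^2Y_*^2\le CS\,\mathbb E\sum_tG_t^2(Y_t^*)^2\le CS\,\mathbb E[Y_*^2XJ]\le\frac{CSN^3}{\eta_+}. \tag{6}$$

**Step 6 (Failure in Case R).** Let $\mathcal B$ be the event that $\|g_t\|Y_*\ge BT\sqrt N/256$ for some $t<\tau\wedge(T+1)$. By (6),

$$\mathbb P(\mathcal B)\le\frac{CSN^2}{B^2T^2\eta_+}\le\frac C{\kappa KB^2}.$$

Crossing the floor implies $\mathcal B$, because $Y_*\ge N$. If $\tau>T$, then $Y_*\ge T\eta_T/8$ by (2). There are two possibilities:

- $\eta_T=B\sqrt N/\|g_t\|$ for some $t<T$, and then $\mathcal B$ holds.
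- $\eta_T=\eta_+$, and then $Y_*\ge H$.

Let $M'=\sum_{t<\rho\wedge(T+1)}(V_t-\mathbb E_tV_t)$. If $Y_*\ge H$, then $H\le2N+A+M'$, so $A\ge H/8$ or $M'\ge H/2$. The first event is bounded in (3). By (4) and (5), the second has probability at most

$$\frac{CS\eta_+\,\mathbb E[Y_*X]}{B^2H^2}\le\frac{CSN^2}{B^2T^2\eta_+}\le\frac C{\kappa KB^2}.$$

This proves the upper bound. The last sentence of Theorem 1 follows from $e^{-c\Xi}\le CK^{-2}e^{-c\Xi/2}$ and $\Psi\ge(KB)^{-2}$. ∎

## Appendix D. Proofs of the Lower Bounds

Sections D.1–D.3 prove Proposition 1 and the lower bound in Theorem 1 together. Write $\beta=\beta_1\in[0,1)$.

We build instances that are $\ell$-smooth, have gap at most $\ell n$ and have variance at most $S$, where $\ell$ is universal. On a failing run, all gradient norms will be at least $2$. Take $n=\lfloor N/\ell^2\rfloor$ and replace $f$ by $(\ell\varepsilon^2/L)f(Lx/(\ell\varepsilon))$. This produces instances in $\mathcal P$, and the rescaling preserves reaction and recovery.

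### D.1 The Hard Instances

**The chain.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Define

$$\phi(y)=-2\int_{-\infty}^y\psi(2+z)\psi(2-z)\,dz,\qquad \zeta(y)=2\int_0^{-y}\psi(z)\,dz,$$

$$\omega(y)=-2\int_0^y\psi(z)\psi(n+1-z)\,dz .$$

All three functions are nonincreasing, and $-6\le\phi\le0$. Their derivatives equal $-2$ on $[-1,1]$, $(-\infty,-1]$ and $[1,n]$, respectively. With $u_0=1$, let

$$F(u)=\sum_{i=1}^{n+1}\big[\psi(u_{i-1})\phi(u_i)+\zeta(u_i)\big]+\omega(u_{n+1}).$$

Its Hessian is tridiagonal with bounded entries. Also $F(0)\le0$ and $F\ge-Cn$. Set $h_i=1$ for $i\le n$, and $h_{n+1}=n$. Differentiation gives a universal $b\ge2$ with the following properties.

- **(F1)** $-b\le\partial_iF\le0$ everywhere.
- **(F2)** If $i$ is the least index with $u_i<h_i$, then $\partial_iF\le-2$.
- **(F3)** If $u_i=0$ and $u_{i-1}\le\frac12$, then $\partial_iF=0$.

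Let $p=4b^2/S\le1$ and $M=\lceil2pT\rceil$, so that $n\le M\le CT/S$. All instances have the same coordinates: pairs $(x_i^+,x_i^-)$ for $i\le n+1$, and a vector $w\in\mathbb R^M$. Put

$$u_i=x_i^++x_i^-,\qquad s_i=x_i^+-x_i^-,$$

so that $\partial/\partial x_i^\pm=\partial_{u_i}\pm\partial_{s_i}$. The *base instance* is $f^0=F(u)$.

**The trap.** With $w_0=1$, let

$$\widetilde F(w)=6M+\sum_{j\le M}\psi(w_{j-1})\phi(w_j)\in[0,6M].$$

It satisfies (F1) and (F3). On $w\ge0$ it also satisfies (F2), with all $h_j=1$. Let $u_-$ be the negative part of $u$, and define

$$f^{\rm tr}=(1-\chi)F(u)+\chi\widetilde F(w),\qquad \chi=\psi\big(\|u_-\|/\sqrt M\big).$$

The gradient of $\chi$ has norm $\mathcal O(M^{-1/2})$ and is $\mathcal O(1/M)$-Lipschitz. Where $\|u_-\|\le\sqrt M$, both $F$ and $\widetilde F$ are $\mathcal O(M)$, with gradients of norm $\mathcal O(\sqrt M)$. By the product rule, $f^{\rm tr}$ is $\mathcal O(1)$-smooth. Its gap is $\mathcal O(n)$ because $\widetilde F\ge0$.

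**The grooves.** These are used only when $\Lambda<\infty$. Put

$$D=3+\frac{4\beta\Lambda}{1-\beta},\qquad J=\lceil\log_2(8D)\rceil .$$

Let $\nu(y)=\psi(2y)(1-\psi(y/(2D)))$. It equals $1$ on $[\frac12,D]$ and vanishes outside $(\frac14,2D)$. Define $W$ by

$$W(0)=2(b+3),\qquad W'(y)=(b+3)(2\psi(y/2)-1).$$

Then $0\le W(y)\le C(1+y)$ for $y\ge0$. Also $W'=-(b+3)$ for $y\le1$, and $W'=b+3$ for $y\ge2$. For $\rho\ge1$, let

$$V_\rho(r,s)=\nu(r/\rho)\Big[\rho W(r/\rho)+\rho^2\big(6+\phi(s/\rho^2)\big)\Big]\ge0 .$$

Its second derivatives are bounded uniformly in $\rho$ and $D$. For $j=1,\dots,J$, define

$$f^j=F(u)+\sum_{i\le n+1}\ \sum_{k\ge0,\ k\equiv j\ (\mathrm{mod}\ J)}V_{2^k}(-u_i,s_i).$$

For each $i$, the inner terms are nonzero on disjoint sets. Hence $f^j$ is $\mathcal O(1)$-smooth and has gap $\mathcal O(n)$.

On the nonnegative orthant, all these objectives have the same gradient, and its entries are nonpositive.

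**Hiding noise.** To *hide* the chain $w$, multiply the partial derivative with index $1+\max\{j:w_j\ne0\}$, if that index exists, by $y_t/p$. Here the $y_t$ are independent Bernoulli$(p)$ variables. To hide $(u_1,\dots,u_n)$, do the same to both coordinates of the corresponding pair. Pair $n+1$ is never hidden.

This oracle is unbiased, preserves signs, and has variance at most $2b^2/p=S/2$. By (F3), the largest index in the hidden chain that has received a nonzero gradient grows by at most $y_t$ at time $t$. Coordinates beyond that index stay at zero.

**Shock noise.** Suppose we are given a set of times $t$, each with a size $a_t$ and a target pair. Choose $\pi_t\le S/(8a_t^2)$ with

$$\sum_t\pi_t=\min\Big\{\frac14,\ \sum_t\frac S{8a_t^2}\Big\}. \tag{7}$$

Independently at each such time, add $a_t$ to both gradient coordinates of the target with probability $\pi_t$, and $-a_t$ with probability $\pi_t$. This noise is centered and has variance at most $S/2$.

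Let $\mathcal E_t$ be the event that the only shock of the run is a positive one at time $t$. These events are disjoint, and $\mathbb P(\mathcal E_t)\ge\pi_t/2$. Before the shock, the iterates are coordinatewise nondecreasing. Under the same noise, the gradients through time $t$ therefore agree on all our objectives.

### D.2 The Effect of One Shock

Work on $\mathcal E_t$, with a shock of size $a$ on pair $i$. Assume that $u_i\le\frac12$ at time $t$ and that this pair is never hidden. By (F2), the gradient norm is at least $2$ up to time $t$.

Let $\gamma'=\gamma_{t,i}^++\gamma_{t,i}^-$ be the rule's response. Write $r=-u_i$ and $s=s_i$. By (F1), both momentum entries of the pair at time $t$ lie in $(1-\beta)a+[-b,0]$. Therefore

$$\rho'-b\gamma'-\tfrac12\le r_{t+1}\le\rho',\qquad \rho':=(1-\beta)\gamma'a. \tag{8}$$

**Lemma 3.** *Let $\Lambda<\infty$ and $\Gamma=\Lambda\gamma'$. Suppose $a\ge C_1\Lambda$, where $C_1\ge4b$ is sufficiently large in terms of $\beta$. Suppose also that*

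$$\Gamma T\le h_i/(4b)\qquad\text{or}\qquad\gamma'a^2\ge C_1\Lambda T .$$

*Then the run fails on at least one of $f^0,f^1,\dots,f^J$.*

*Proof.* From time $t$ on, the two step sizes of the pair sum to at most $\Gamma$.

Suppose first that $\Gamma T\le h_i/(4b)$. On $f^0$, the pair's momentum entries are at least $-b$. So $u_i\le\frac12+b\Gamma T<h_i$ throughout the run, and (F2) gives failure.

Now suppose $\Gamma T>h_i/(4b)$. The hypotheses give

$$\frac1{4b}<\Gamma T\le\frac{\rho'^2}{(1-\beta)^2C_1},\qquad \Gamma\le\frac{\rho'}{(1-\beta)C_1}.$$

Let $b_1=2b+5$, and choose $k_0\ge1$ with $\beta^{k_0}(b_1+1)\le1$. For large $C_1$, (8) gives $r_{t+1}\ge\rho'/2\ge1$. Choose $\rho=2^k$ with $\rho\le r_{t+1}<2\rho$. Then $\rho\ge\rho'/4$, and for large $C_1$,

$$k_0b_1\Gamma\le\rho/2,\qquad 1+2\rho+2b_1\Gamma T\le\rho^2. \tag{9}$$

Consider the instance $f^j$ that contains $V_\rho$. On the band $\rho/2\le r\le D\rho$, the pair receives the gradients

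$$g^\pm=\partial_iF-W'(r/\rho)\pm\phi'(s/\rho^2).$$

Thus $|g^\pm|\le b_1$. Moreover, $g^\pm\ge1$ when $r\le\rho$, and $g^\pm\le-1$ when $r\ge2\rho$.

*The iterate stays in the band.* We argue by induction on time. For $t'\ge t$, write

$$m_{t'}^\pm=(1-\beta)\beta^{t'-t}a+\widetilde m_{t'}^\pm .$$

While the iterate has stayed in the band, $|\widetilde m^\pm|\le b_1$. Each step changes $r$ by $\gamma^+m^++\gamma^-m^-$.

After $k_0$ consecutive times with $r<\rho$, we have $\widetilde m^\pm\ge(1-\beta^{k_0})-\beta^{k_0}b_1\ge0$, so $r$ cannot decrease. Counting from the last time that $r\ge\rho$, at most $k_0$ steps decrease $r$. Hence

$$r\ge\rho-k_0b_1\Gamma\ge\rho/2 .$$

Likewise, after $k_0$ consecutive times with $r>2\rho$, we have $\widetilde m^\pm\le0$. The shock terms after time $t$ sum to at most $\beta a$. Since $\Gamma\beta a=\beta\Lambda\rho'/(1-\beta)$,

$$r\le2\rho+k_0b_1\Gamma+\Gamma\beta a\le D\rho .$$

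This closes the induction.

*The gradient stays large.* If $r\ge2\rho$, then $\partial_{u_i}f^j\le-(b+3)$. Suppose instead that $r<2\rho$. Since $m^\pm\ge-b_1$, we have $x_i^\pm\le\frac12+b_1\Gamma T$. By (9),

$$|s|=2\max\{x_i^+,x_i^-\}+r\le\rho^2 ,$$

so $\partial_{s_i}f^j=-2$. In both cases the gradient norm is at least $2$. ∎

### D.3 The Three Terms

In this section, constants may depend on $\beta$.

**The noiseless run.** Run the rule on $f^0$ without noise. If it fails, there is nothing to prove. Otherwise, (F2) shows that every $u_i$ reaches $1$ by time $T$. For $i\le n$, let

$$I_i=\{t\le T:\ u_{i-1}>\tfrac12\ge u_i\text{ at time }t\}.$$

By (F3), $u_i$ stays at zero until $u_{i-1}>\frac12$. So the sets $I_i$ are disjoint, and $u_i$ moves from $0$ to above $\frac12$ during $I_i$.

For $t\in I_i$, put $\alpha_t=\min\{1,\gamma_{t,i}^++\gamma_{t,i}^-\}$. By (F1), $\sum_{t\in I_i}\alpha_t\ge1/(2b)$. Therefore

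$$\sum_t\alpha_t\ge\frac n{2b},\qquad \sum_t\alpha_t^2\ge\frac{n^2}{4b^2T}. \tag{10}$$

For the first two terms, we target pair $i$ at the times $t\in I_i$ with $\alpha_t>0$. On $\mathcal E_t$, the history through time $t$ differs from the noiseless one only in $g_t$. The reaction bound gives $\gamma'\ge\alpha_t/\Theta$.

**The term $(K\Theta)^{-2}$.** Let $\Theta<\infty$. Use $f^{\rm tr}$, hide $w$, and take $a_t=C_1\Theta\sqrt M/\alpha_t$.

For large $C_1$, (8) gives $r_{t+1}\ge\sqrt M$ on $\mathcal E_t$, and the pair's momentum is positive. Where $r\ge\sqrt M$, we have $\chi=1$ and the pair has zero gradient. Its momentum therefore stays nonnegative, and $\chi=1$ for the rest of the run.

By Markov's inequality, $\sum_{t\le T}y_t<M$ with probability at least $\frac12$, independently of the shocks. In that case $w\ge0$ and $w_M=0$ throughout, so the run fails by (F2). By (10),

$$\sum_t\frac S{8a_t^2}\ge\frac{cSn^2}{\Theta^2MT}\ge\frac c{(K\Theta)^2}.$$

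By (7), the failure probability is at least $c/(K\Theta)^2$.

**The term $(K\Theta\Lambda)^{-1}$.** Let both parameters be finite. We may assume $\Lambda\le K\Theta$, since otherwise the previous term is larger. Hide nothing, and take $a_t^2=C_1^2\Theta\Lambda T/\alpha_t$.

Then $a_t\ge C_1\Lambda$ and $\gamma'a_t^2\ge C_1\Lambda T$. By Lemma 3, each $\mathcal E_t$ causes failure on one of $f^0,\dots,f^J$. By (10),

$$\sum_t\frac S{8a_t^2}\ge\frac{cSn}{\Theta\Lambda T}\ge\frac c{K\Theta\Lambda}.$$

Averaging over the $J+1$ instances, one of them has failure probability at least $c/((J+1)K\Theta\Lambda)$.

**The term $(K\Lambda)^{-2}$.** Let $\Lambda<\infty$, and hide $(u_1,\dots,u_n)$. Put $T_1=\lfloor n/(2p)\rfloor$, so that $cNS\le T_1\le T$. Target pair $n+1$ at every time $t\le T_1$, with size $a=C_1\Lambda T/\sqrt n\ge C_1\Lambda$.

With probability at least $\frac12$, independently of the shocks, $\sum_{t\le T_1}y_t<n$. On this event, $u_n=u_{n+1}=0$ when the shock arrives.

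Recall that $h_{n+1}=n$. If $\Lambda\gamma'T>n/(4b)$, then $\gamma'a^2\ge C_1^2\Lambda T/(4b)\ge C_1\Lambda T$. So Lemma 3 applies to every response. Finally,

$$\sum_{t\le T_1}\frac S{8a^2}\ge\frac{cN^2S^2}{\Lambda^2T^2}=\frac c{(K\Lambda)^2}.$$

Averaging again gives an instance with failure probability at least $c/((J+1)(K\Lambda)^2)$.

If $\beta=0$, then $J=5$. In general, $J+1\le C_\beta\log(2\Lambda)$. Taking the largest of the three bounds proves Proposition 1 and completes the proof of Theorem 1. ∎

### D.4 Proof of Proposition 2

Here constants may depend on $\eta,v_0,L,\Delta,\sigma$. Put

$$\mu^2=c\,\delta^{-1/3}T^{-1/2},\qquad n=\lceil\delta^{1/3}T\rceil,\qquad a=\sigma\sqrt{n/(4\delta)}.$$

For small $c$, we have $\mu^2\le L\Delta$ and $\mu\le a/2$. Let $f'=-\mu$ on $(-\infty,\Delta/(2\mu)]$. Beyond that point, let $f'$ increase with slope $L$ until it reaches zero, and then stay at zero. The gap is at most $\Delta$.

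At each time $t\le n$, add noise $a$ or $-a$, each with probability $2\delta/n$. The variance is $\sigma^2$. With probability at least $2\delta(1-4\delta)\ge\delta$, there is exactly one shock and it is positive.

On this event, $m_t\ge-\mu$ for all $t$. Since $\beta_2^T\ge1/4$, we have $v_t\ge v_0/4$ throughout, and $v_t\ge a^2/(16T)$ from the shock on. Consequently, for all $t\le T$,

$$x_t\le\mu\left(\frac{2\eta n}{\sqrt{v_0T}}+\frac{4\eta T}a\right)\le C\mu\,\delta^{1/3}\sqrt T .$$

For small $c$, the right side is at most $\Delta/(2\mu)$. Hence $|f'(x_t)|^2=\mu^2$ for all $t\le T$. ∎
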